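\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\fb}{\mathbf{f}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
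\newcommand{\mub}{\boldsymbol{\mu}}
\newcommand{\CC}{\texttt{CC-UCB}}
\newcommand{\CR}{\texttt{CR-UCB}}

\title{Calibrated Optimism for Combinatorial Neural Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contextual combinatorial bandits in which the agent assigns a score to each of $N$ arms, and an oracle turns these scores into a set of at most $K$ arms by approximately maximizing a monotone Lipschitz reward that the agent does not know. Existing algorithms for this model need a valid confidence bound for every arm. For neural networks this has confined the theory to the tangent kernel regime, and for a single ReLU neuron it forces linear regret over an exponentially long horizon. We show that a weaker kind of error bar suffices and exists for every finite function class $\F$. These error bars are correct on average over \emph{all} offered arms, including those never observed, and are small on the selected arms, even if an adversary makes the selection. They lead to two algorithms that call the oracle once per round. Combinatorial Calibrated UCB (\CC) has regret $\Oh(\sqrt{NT\log|\F|})$ over $T$ rounds for every monotone $\ell_2$-Lipschitz reward. The bound does not depend on $K$, allows arbitrary noise correlation within a round, and is minimax optimal up to a factor $\sqrt{\log N}$. For ReLU networks of any width, with depth $L$ and $p$ weights, it becomes $\Ot(\sqrt{NTpL})$. Combinatorial Regression UCB (\CR) obtains the error bars from two black-box online regression oracles. For every unknown monotone $\ell_1$-Lipschitz reward, it attains the rate that is optimal for the sum of scores.
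\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering\small
\caption{Regret bounds for contextual combinatorial bandits. ``Unknown, $\ell_q$'' means a monotone reward that is $1$-Lipschitz in the $\ell_q$-norm and is accessed only through the optimization oracle. ``Calls'' counts calls to that oracle per round. $\tilde d$ is the effective dimension of the neural tangent kernel (NTK).}
\label{tab:compare}
\medskip
\begin{tabular}{lcccc}
\toprule
 & Scores & Reward & Calls & Regret\\
\midrule
\citet{takemura} & Linear & Unknown, $\ell_1$ & 1 & $\Ot(d\sqrt{KT}+dK)$\\
\texttt{CN-UCB} \citep{hwang} & NTK & Unknown, $\ell_2$ & 1 & $\Ot(\tilde d\sqrt T+\sqrt{\tilde dKT})$\\
\texttt{CN-TS} \citep{hwang} & NTK & Unknown, $\ell_2$ & 1 & $\Ot(\tilde d\sqrt{KT})$\\
\citet{foster} & Any class & Single arm & -- & $\Oh(\sqrt{NT\log|\F|})$\\
\citet{qinzhang} & Any class & Sum of scores & Many$^\dag$ & $\Ot(\sqrt{KNT\log|\F|})$\\
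\CC{} (\textbf{this work}) & Any class & Unknown, $\ell_2$ & 1 & $\Oh(\sqrt{NT\log|\F|})$\\
\CR{} (\textbf{this work}) & Any class & Unknown, $\ell_1$ & 1 & $\Oh(\sqrt{KNT\log|\F|})$\\
Lower bound (\textbf{this work}) & Worst class & Known, $\ell_2$ & Any & $\Omega(\sqrt{NT\log_N|\F|})$\\
\bottomrule
\multicolumn{5}{l}{\footnotesize $^\dag$Each round solves a convex program over the convex hull of the feasible sets.}
\end{tabular}
\end{table}

In a contextual combinatorial bandit, an agent repeatedly sees a list of arms with their features, plays a subset, and observes a noisy score for each arm it played. Its reward is a function of these scores. In many applications the learning and the optimization are carried out by separate components. A network scores items and a re-ranker assembles the page, or a network predicts travel times and a routing engine picks the path. The model of \citet{qin} and \citet{hwang} captures this separation. The agent hands one score vector to an oracle, and all it knows about the reward is that it is monotone and Lipschitz.

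\citet{hwang} set out to solve this problem with a deep network in place of a linear score model. Following \citet{zhou}, they build a confidence bound for each arm from the gradient of the network. Their guarantees need a width above $T^6N^6$, at which the network acts as a kernel method and learns no features. The guarantees also scale with an effective dimension that can be large enough to make them vacuous \citep{deb}. A sharper analysis cannot remove the underlying obstacle. Algorithms based on confidence bounds are analyzed through the eluder dimension \citep{russo13}, which is exponential already for one ReLU neuron \citep{dong,li}, and on that class their regret really is linear (Proposition~\ref{prop:valid}).

A second line of work handles arbitrary function classes by giving up confidence bounds \citep{foster,zhang,neu}. It has recently reached combinatorial actions when the reward is the sum of the scores \citep{qinzhang}. These methods use the objective when they explore: they compute reward gaps, optimal values of candidate models, or a distribution over feasible sets. An agent that makes one call to an oracle for an unknown reward has none of these quantities. It has therefore been unclear whether this architecture can attain $\sqrt T$ regret with a general network.

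We show that it can, and at the minimax rate. The starting point is a Bayesian observation. Suppose the score function $h$ is drawn from a known prior on $\F$, and let $\mu$ and $\sigma^2$ be the posterior mean and variance of an arm's score. Then $(h-\mu)^2/\sigma^2$ has mean one on every offered arm, whether or not it is played. Moreover, with one observation per round, the variances of the played arms sum to $\Oh(\log|\F|)$, because they measure information gain \citep{russo16}. We call these two properties \emph{calibration} and \emph{sharpness}. Together they imply $\sqrt T$ regret for the index $\mu+\gamma\sigma^2$, whatever the reward is. We prove that both can be achieved for a worst-case $h$, with no prior, when an adversary chooses the contexts and also decides which arms are observed.

Our contributions are the following.
\begin{itemize}
\item We construct calibrated and sharp error bars for every finite class under arbitrary selection of the observed arms (Theorem~\ref{thm:cc}). No eluder dimension, coverage condition or distributional assumption on the contexts is needed.
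\item The resulting algorithm, \CC, has regret $\Oh(\sqrt{NT\log|\F|})$ under the reward assumptions of \citet{hwang}, with one call per round to any approximation oracle. It applies to networks of any width. As far as we know, no bound free of $K$ has been published for general classes, even with a known reward and unlimited computation.
\item We reduce the construction of such error bars to online regression (Theorem~\ref{thm:cr}). One regression oracle learns the scores. A second, trained only on synthetic labels $0$ and $1$, learns the squared error of the first on arms whose scores are never revealed.
\item We give a lower bound that matches \CC{} up to $\sqrt{\log N}$ for all $K\le N/2$ (Theorem~\ref{thm:lower}). It holds for agents that know the reward and choose the arms themselves, so in the minimax sense these two advantages are worth at most a logarithmic factor.
\end{itemize}

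\section{Problem Setting}

\subsection{Notations}
Let $[N]=\{1,\dots,N\}$. Squares, quotients, maxima, minima and positive parts $(\cdot)_+$ of vectors are taken coordinatewise. For $S\subseteq[N]$, $\|\yb\|_{q,S}$ is the $\ell_q$-norm of the restriction of $\yb$ to $S$. We write $\|\yb\|_{(K)}=\max_{|S|\le K}\|\yb\|_{2,S}$, where $1\le K\le N$. The notation $\Ot$ hides logarithmic factors.

\subsection{Contextual Combinatorial Bandit}
In round $t\in[T]$ the agent sees contexts $\xb_{t,1},\dots,\xb_{t,N}\in\mathcal X$ and posts a vector $\ub_t\in[0,1]^N$. An oracle returns a \emph{super arm} $S_t$ from a family $\mathcal S_t$ of nonempty subsets of $[N]$ of size at most $K$, and $S_t$ is played. The contexts may depend arbitrarily on the past. For a function $f$ on $\mathcal X$ we write $f_{t,i}=f(\xb_{t,i})$ and $\fb_t=(f_{t,i})_{i\in[N]}$.

\subsubsection{Score Function for Feedback}
For each $i\in S_t$ the agent observes
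\[
v_{t,i}=h(\xb_{t,i})+\xi_{t,i},
\]
where $h:\mathcal X\to[0,1]$ is unknown. Let $\G_t$ be the history up to and including the choice of $S_t$. For a known $\rho\ge1$, each noise variable satisfies $\E[e^{\lambda\xi_{t,i}}\mid\G_t]\le e^{\lambda^2\rho^2/2}$ for all real $\lambda$. The noise variables of one round may be arbitrarily dependent.

\begin{assumption}[Function class]\label{as:class}
The agent knows a finite class $\F$ of functions $\mathcal X\to[0,1]$ and a number $\varepsilon\ge0$ such that $\sup_{\xb}|f^*(\xb)-h(\xb)|\le\varepsilon$ for some $f^*\in\F$.
\end{assumption}

Infinite classes are handled by taking $\F$ to be an $\varepsilon$-net. Let $r\ge1$ be a known integer such that, in every round, the vectors $\{\fb_t:f\in\F\}$ lie in an affine subspace of dimension at most $r$. Define
\[
D=\min\{N,Kr\}.
\]
The choice $r=N$ is always valid and gives $D=N$. In all cases $D\ge K$.

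\subsubsection{Reward Function \& Regret}
The reward of $S\in\mathcal S_t$ under scores $\vb\in[0,1]^N$ is $R_t(S,\vb)$. Neither $R_t$ nor $\mathcal S_t$ is shown to the agent, and both may change adversarially between rounds.

\begin{assumption}[Monotonicity]\label{as:mono}
If $\vb\le\vb'$ coordinatewise, then $R_t(S,\vb)\le R_t(S,\vb')$.
\end{assumption}

\begin{assumption}[Lipschitz continuity]\label{as:lip}
For some $C_0>0$ and $q\in[1,2]$, we have $|R_t(S,\vb)-R_t(S,\vb')|\le C_0\|\vb-\vb'\|_{q,S}$.
\end{assumption}

The case $q=2$ is the assumption of \citet{hwang}. The sum of scores has $C_0=\sqrt K$ for $q=2$ and $C_0=1$ for $q=1$. For some $\alpha\in(0,1]$, the oracle guarantees $R_t(S_t,\ub_t)\ge\alpha\max_{S\in\mathcal S_t}R_t(S,\ub_t)$, and it is otherwise arbitrary. With $S_t^*\in\arg\max_{S\in\mathcal S_t}R_t(S,\hb_t)$, the regret is
\[
\Reg(T)=\sum_{t=1}^T\big[\alpha R_t(S_t^*,\hb_t)-R_t(S_t,\hb_t)\big].
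\]
All our negative results use $\alpha=1$.

\section{Combinatorial Calibrated UCB (\CC)}

\subsection{Challenges in Exploring through Scores Alone}
Two natural strategies fail. The first is to make every posted score optimistic with at least constant probability. The analyses of both \texttt{CN-UCB} and \texttt{CN-TS} rest on this property. The standard example with exponential eluder dimension \citep{dong,li} shows what it costs.

\begin{proposition}\label{prop:valid}
Let $N=2$, $K=1$ and $T\le e^{(d-1)/16}$, and consider the neurons $h(\xb)=\min\{1,(\mathbf w^\top\xb)_+\}$ with $\|\mathbf w\|_\infty\le3$ on the unit sphere of $\mathbb R^d$, $d\ge2$. Suppose an algorithm satisfies $\PP(u_{t,i}\ge h_{t,i})\ge\tilde p$ for all $t$ and $i$ on every such instance. Then $\E\Reg(T)\ge\tilde pT/2$ on one of them.
\end{proposition}

The second strategy is to randomize around a point prediction. Call an algorithm \emph{plug-in} if it sees the contexts only through the predictions of a learner trained on the observed scores. The algorithms of \citet{foster} and \citet{qinzhang} are of this type.

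\begin{proposition}\label{prop:plugin}
Let $N=2K$ and $T\le\frac12\binom{2K}{K}$. There are a noiseless random instance with $C_0=1$, and a learner whose total squared error on the played arms is at most $K$, on which every plug-in algorithm has $\E\Reg(T)\ge T/4$.
\end{proposition}

So the agent needs a measure of uncertainty for each arm, but cannot afford one that is always valid. Both of our algorithms compute an estimate $\mub_t\in[0,1]^N$ and a vector $\bb_t>0$ on the scale of a variance, and post
\begin{equation}\label{eq:index}
\ub_t=\min\{\mathbf 1,\ \mub_t+\gamma\bb_t\}.
\end{equation}
The next lemma identifies what is required of $\mub_t$ and $\bb_t$.

\begin{lemma}\label{lem:reduce}
Suppose Assumptions~\ref{as:mono} and~\ref{as:lip} hold and $\gamma>0$. For every $\yb\in[0,1]^N$ and $S\in\mathcal S_t$,
\[
\alpha R_t(S,\yb)-R_t(S_t,\yb)\le C_0\left(\frac1{4\gamma}\left\|\frac{(\yb-\mub_t)^2}{\bb_t}\right\|_{q,S}+\gamma\|\bb_t\|_{q,S_t}+\|\yb-\mub_t\|_{q,S_t}\right).
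\]
\end{lemma}

The last two terms concern the played arms. The first is the difficult one. It involves the errors on an unknown set of arms, whose scores need not be observed and whose contexts may never appear again.

\subsection{\CC{} Algorithm}
\CC{} keeps a probability vector $w_t$ on $\F$ and predicts with its mean $\mub_t$. It has three ingredients.

\paragraph{Joint variances.} The marginal variances under $w_t$ do not distinguish $K$ arms that deviate together from $K$ arms that deviate separately. This distinction is needed to remove $K$ from the regret. We therefore replace them with the vector in the following lemma.

\begin{lemma}\label{lem:joint}
Let $\yb$ be a finitely supported random vector in an affine subspace of $\mathbb R^N$ of dimension at most $r$, and let $\ab=(\yb-\E\yb)^2$. There is a vector $\bar\bb\ge0$, which vanishes only in the coordinates where $a_i\equiv0$, such that (with $0/0=0$)
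\[
\E\|\ab/\bar\bb\|_{(K)}\le D\qquad\text{and}\qquad\|\bar\bb\|_{2,S}\le\E\|\ab\|_{\infty,S}\quad\text{whenever }|S|\le K.
\]
If $D=N$, one can take the solution of $\bar b_i^2=\E\big[a_i^2/\|\ab/\bar\bb\|_2\big]$. Otherwise one can take $\bar\bb=\E\ab/\sqrt K$.
\end{lemma}

The equation for $\bar\bb$ is solved by a contractive iteration, in the manner of Lewis weights \citep{cohen}. We add a small floor to $\bar\bb$ to obtain $\bb_t$.

\paragraph{A bonus for being poorly covered.} A hypothesis gains weight when the current error bars would be too narrow if it were true. With $\tau$ as in Algorithm~\ref{alg:cc}, define
\begin{equation}\label{eq:Q}
Z_t(f)=\left\|\frac{(\fb_t-\mub_t)^2}{\bb_t}\right\|_{(K)},\qquad
Q_t(f)=\frac{D+\tau Z_t(f)}{D+\tau\sum_{g\in\F}w_t(g)Z_t(g)}.
\end{equation}
This step uses no feedback. It takes the place of the feel-good term of \citet{zhang} and \citet{neu}, which favors hypotheses with a high optimal reward and so cannot be evaluated here.

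\paragraph{Pairwise comparisons.} For $f,g\in\F$, let $j=j_t(f,g)$ be the smallest index in $S_t$ that maximizes $|f_{t,j}-g_{t,j}|$. The two hypotheses are compared on that arm alone:
\begin{equation}\label{eq:P}
\Delta_t(f,g)=(g_{t,j}-v_{t,j})^2-(f_{t,j}-v_{t,j})^2,\qquad
P_t(f)=\sum_{g\in\F}\frac{2\,w_t(g)}{1+e^{-\eta\Delta_t(f,g)}}.
\end{equation}
This is a soft, online form of a Scheff\'e tournament \citep{devroye}. Each comparison involves a single noise variable, so correlations between arms do not matter.

\begin{algorithm}[t]
\caption{Combinatorial Calibrated UCB (\CC)}\label{alg:cc}
\begin{algorithmic}
\STATE \textbf{Input:} class $\F$, horizon $T$, parameters $\rho$, $r$, $\Lambda$, $\gamma$.
\STATE \textbf{Initialization:} $w_1$ uniform on $\F$, $\tau=\Lambda/T$, $\eta=1/(8\rho^2)$.
\FOR{$t=1,\dots,T$}
\STATE Observe the contexts and set $\mub_t=\sum_fw_t(f)\fb_t$.
\STATE Apply Lemma~\ref{lem:joint} to $\fb_t$ with $f\sim w_t$ to get $\bar\bb_t$, and set $b_{t,i}=\bar b_{t,i}+\tau/\sqrt K$.
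\STATE Post $\ub_t$ from \eqref{eq:index}, play the oracle's answer $S_t$, and observe $\{v_{t,i}\}_{i\in S_t}$.
\STATE Set $w_{t+1}(f)=w_t(f)\,(P_t(f)+Q_t(f))/2$, using \eqref{eq:Q} and \eqref{eq:P}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret of \CC}
\begin{theorem}\label{thm:cc}
Suppose Assumption~\ref{as:class} holds. For $\delta\in(0,1)$, run \CC{} with
\[
\Lambda=\log\frac{|\F|^2}{\delta}+\frac{T\varepsilon^2}{\rho^2},\qquad\gamma=\frac1{18\rho}\sqrt{\frac{DT}\Lambda},
\]
and let $\eb_t=\fb^*_t-\mub_t$. The following hold with probability at least $1-\delta$.

(a) Whatever rule selects the sets $S_t$,
\[
\sum_{t=1}^T\|\eb_t^2/\bb_t\|_{(K)}\le4DT,\qquad
\sum_{t=1}^T\|\bb_t\|_{2,S_t}\le324\rho^2\Lambda,\qquad
\sum_{t=1}^T\|\eb_t\|^2_{\infty,S_t}\le80\rho^2\Lambda.
\]

(b) If the oracle selects them and Assumptions~\ref{as:mono} and~\ref{as:lip} hold with $q=2$, then
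\[
\Reg(T)\le47\,C_0\,\rho\sqrt{DT\Lambda}.
\]
\end{theorem}

\noindent\textbf{Discussion of Theorem~\ref{thm:cc}.}
For $\varepsilon=0$ and any finite class, the regret is $\Oh(C_0\rho\sqrt{NT\log(|\F|/\delta)})$. The sum of scores is the special case $C_0=\sqrt K$, where this recovers the optimal rate of \citet{qinzhang}. When the scores have low rank within each round, $N$ is replaced by $Kr$. An example is the inner product of an arbitrary user network with fixed $r$-dimensional item embeddings. The algorithm does not need to know $C_0$ or $\alpha$.

The theorem applies to the network of \citet{hwang} with no condition on the width. Let $\phi$ be the ReLU, and let $f(\xb;\boldsymbol\theta)=\sqrt m\,\mathbf W_L\phi(\mathbf W_{L-1}\cdots\phi(\mathbf W_1\xb))$, clipped to $[0,1]$. Here the hidden layers have width $m\ge1$, and there are $p$ weights in total.

\begin{corollary}\label{cor:net}
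Let the contexts lie in the unit ball of $\mathbb R^d$. Suppose $h$ is uniformly within $\varepsilon_0$ of $f(\cdot;\boldsymbol\theta)$ for some $\boldsymbol\theta\in[-B,B]^p$, where $\varepsilon_0\ge0$ and $B\ge1$ are known. Under Assumptions~\ref{as:mono} and~\ref{as:lip} with $q=2$, \CC{} on a grid of weights achieves, with probability at least $1-\delta$,
\[
\Reg(T)=\Ot\big(C_0\rho\sqrt{NTpL}\big)+\Oh\big(C_0\varepsilon_0\sqrt N\,T\big).
\]
\end{corollary}

For the single neurons of Proposition~\ref{prop:valid}, the corollary gives regret $\Ot(\sqrt{dT})$. On the same class, every algorithm that is optimistic arm by arm has linear regret for exponentially many rounds.

\subsection{Proof Sketch of Theorem~\ref{thm:cc}}
Both $P_t$ and $Q_t$ have mean one under $w_t$, so the weights remain a probability vector. The weight of $f^*$ starts at $1/|\F|$, never exceeds one, and is multiplied by at least $\sqrt{P_t(f^*)Q_t(f^*)}$ in each round. Hence the logarithms of the two factors share a total budget of $2\log|\F|$.

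The factor $Q_t(f^*)$ is large when the error bars are too narrow for $f^*$, and it is never below $e^{-\tau}$. The factor $P_t(f^*)$ is large, on average, when the hypotheses disagree with $f^*$ on the played arms.

\begin{lemma}\label{lem:duel}
Let $V_t=\sum_gw_t(g)\|\gb_t-\fb_t^*\|_{\infty,S_t}^2$. With probability at least $1-\delta$,
\[
\sum_{t=1}^T\log P_t(f^*)\ge\frac1{40\rho^2}\sum_{t=1}^TV_t-\frac{T\varepsilon^2}{\rho^2}-\log\frac1\delta .
\]
\end{lemma}

The shared budget therefore bounds both $\sum_tZ_t(f^*)$ and $\sum_tV_t$. The first bound is calibration. Lemma~\ref{lem:joint} converts the second into sharpness, and Lemma~\ref{lem:reduce} gives the regret. Appendix~\ref{app:cc} contains the full proof.

\section{Combinatorial Regression UCB (\CR)}

\subsection{\CR{} Algorithm}
\CC{} enumerates $\F$. We now obtain error bars from learners that are used only as black boxes, for a class that may be infinite. To each score function $f$ we associate
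\[
g_f(\xb,c)=\frac{1+(f(\xb)-c)^2}{3},\qquad c\in[0,1].
\]
If $f$ is a network, then $g_f$ is the same network followed by one fixed output unit.

An \emph{online regression oracle} holds a predictor with values in $[0,1]$. The predictor can be evaluated anywhere, and it changes only when the oracle is fed an example $(z,y)$. The \emph{excess loss} of that example relative to a function $g$ is $(\hat g(z)-y)^2-(g(z)-y)^2$, where $\hat g$ is the predictor held just before.

\begin{assumption}[Regression oracles]\label{as:reg}
The agent has two oracles $\mathbb A_1$ and $\mathbb A_2$. Over the at most $T$ examples that each is fed, the expected total excess loss of $\mathbb A_1$ relative to $h$, and that of $\mathbb A_2$ relative to $g_h$, are at most a known $\Lambda>0$.
\end{assumption}

This holds if $h\in\F$ and the oracles have square-loss regret at most $\Lambda$ against $\F$ and $\{g_f:f\in\F\}$. It is the assumption of \citet{foster}, applied to two classes, the second no larger than the first.

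The oracle $\mathbb A_1$ is trained on observed scores. The oracle $\mathbb A_2$ never sees a score as a label. It receives the label $0$ on a played arm, or the label $1$ on an offered arm, which is accepted with probability inversely proportional to its current error bar. Algorithm~\ref{alg:cr} gives the details. A round costs $2N$ evaluations, at most two updates, and one call to the optimization oracle.

\begin{algorithm}[t]
\caption{Combinatorial Regression UCB (\CR)}\label{alg:cr}
\begin{algorithmic}
\STATE \textbf{Input:} oracles $\mathbb A_1,\mathbb A_2$ with current predictors $\hat f,\hat g$; horizon $T$; parameters $\Lambda,\gamma$.
\STATE \textbf{Initialization:} $\tau=\Lambda/T$.
\FOR{$t=1,\dots,T$}
\STATE For $i\in[N]$, set $\mu_{t,i}=\hat f(\xb_{t,i})$, $\ s_{t,i}=(3\hat g(\xb_{t,i},\mu_{t,i})-1)_+$ and $b_{t,i}=s_{t,i}+\tau$.
\STATE Post $\ub_t$ from \eqref{eq:index}, play the oracle's answer $S_t$, and observe $\{v_{t,i}\}_{i\in S_t}$.
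\STATE Let $I_t$ be the smallest index maximizing $b_{t,i}$ over $S_t$. Toss two fresh fair coins.
\STATE \emph{First coin.} On heads let $i=I_t$. On tails draw $i$ uniformly from $S_t$. Feed $(\xb_{t,i},v_{t,i})$ to $\mathbb A_1$.
\STATE \emph{Second coin.} On heads, if $s_{t,I_t}>0$, feed $((\xb_{t,I_t},\mu_{t,I_t}),0)$ to $\mathbb A_2$.
\STATE \quad On tails, draw $j$ uniformly from $[N]$ and, with probability $\tau/b_{t,j}$, feed $((\xb_{t,j},\mu_{t,j}),1)$ to $\mathbb A_2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret of \CR}
\begin{theorem}\label{thm:cr}
Suppose Assumption~\ref{as:reg} holds, and let $\eb_t=\hb_t-\mub_t$.

(a) Whatever rule selects the sets $S_t$, \CR{} satisfies
\[
\E\,\frac1{NT}\sum_{t=1}^T\sum_{i=1}^N\frac{e_{t,i}^2}{b_{t,i}}\le10,\qquad
\E\sum_{t=1}^T\|\bb_t\|_{\infty,S_t}\le15\Lambda,\qquad
\E\sum_{t=1}^T\|\eb_t\|_{2,S_t}^2\le2K\Lambda .
\]

(b) If the oracle selects them, Assumptions~\ref{as:mono} and~\ref{as:lip} hold, and $\gamma=\sqrt{NT/(6K^{1/q}\Lambda)}$, then
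\[
\E\Reg(T)\le14\,C_0\sqrt{K^{1/q}NT\Lambda}.
\]
\end{theorem}

\noindent\textbf{Discussion of Theorem~\ref{thm:cr}.}
Part (a) is a statement about prediction with selectively observed labels, and it involves no reward. By Markov's inequality, the intervals $\mu_{t,i}\pm\sqrt{10\,b_{t,i}/\beta}$ miss the true score on at most a $\beta$ fraction of all $NT$ offered arms in expectation. This holds for every $N$, even when the selection rule knows $h$ and avoids the arms on which $\mub_t$ is wrong. At the same time, the error bars of the played arms are on average as small as the regression error bound $\Lambda/T$.

For $q=1$, part (b) matches the rate of \citet{qinzhang}. It extends that rate from the sum of scores to unknown nonlinear rewards, and it replaces their convex program by one call to an approximation oracle. For $q=2$ it exceeds the rate $\sqrt{NT\Lambda}$ of Theorem~\ref{thm:cc} by a factor $K^{1/4}$.

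\begin{corollary}\label{cor:oracles}
Suppose the observed scores lie in $[0,1]$. Assumption~\ref{as:reg} can be met with

(a) $\Lambda=2\log|\F|+2\varepsilon T$ under Assumption~\ref{as:class} with $|\F|\ge2$, and hence with $\Lambda=\Ot(pL)$ when $h$ is one of the networks of Corollary~\ref{cor:net};

(b) $\Lambda=\Oh(B^2\sqrt T)$, in polynomial time, when $h$ has norm at most $B$, $B\ge1$, in the reproducing kernel Hilbert space of an efficiently computable kernel bounded by one.
\end{corollary}

Case (b) includes the normalized NTK. There \CR{} has regret $\Oh(C_0B\sqrt{K^{1/q}N}\,T^{3/4})$, whatever the effective dimension, and it inverts no matrix.

\begin{remark}
With a small change, \CR{} has the same guarantee under cascade feedback and other probabilistically triggered feedback. See Appendix~\ref{app:cascade}.
\end{remark}

\subsection{Proof Sketch of Theorem~\ref{thm:cr}}
On the input $(\xb_{t,i},\mu_{t,i})$, the comparator $g_h$ predicts $(1+a)/3$, where $a=e_{t,i}^2$ is the true squared error of $\mathbb A_1$. The agent cannot compute $a$, but $\mathbb A_2$ must still compete with this prediction. The labels $0$ and $1$ lie well outside the range $[1/3,2/3]$ of $g_h$, so the square loss behaves like a linear loss.

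\begin{lemma}\label{lem:loss}
Let $a=e_{t,i}^2$ and $s=s_{t,i}$. Relative to $g_h$, the example $((\xb_{t,i},\mu_{t,i}),1)$ has excess loss at least $(3a-4s)/9$. If $s>0$, the example $((\xb_{t,i},\mu_{t,i}),0)$ has excess loss at least $(2s-3a)/9$.
\end{lemma}

A label $0$ charges $\mathbb A_2$ for a large $s$ on a played arm. The offsetting term $a$ is paid for by $\mathbb A_1$, which is trained on the same arm. A label $1$ is accepted with probability $\tau/(s+\tau)$, so it charges $\mathbb A_2$ in proportion to $\tau a/(s+\tau)$, with an offset of only $\Oh(\tau)$. The total charge is at most $\Lambda$, which gives sharpness and calibration together. Appendix~\ref{app:cr} contains the full proof.

\section{Lower Bound}
The following bound combines the block construction of \citet{agarwal} with the grouping of arms used by \citet{kveton}.

\begin{theorem}\label{thm:lower}
Let $N\ge2K$, $r\ge1$, $M\ge N$ and $T\ge K^2N\log_2M$. There are a fixed context sequence, a class $\F$ with $|\F|\le M$ and rank parameter $r$, and a fixed reward on all $K$-subsets satisfying Assumptions~\ref{as:mono} and~\ref{as:lip} with $q=2$ and $C_0=1$, with the following property. Each noise variable is standard Gaussian, and every algorithm, even one that knows the reward and chooses $S_t$ itself, has
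\[
\max_{h\in\F}\E\Reg(T)\ge\frac1{40}\sqrt{\frac{DT\log M}{\log N}} .
\]
For $r=N$ the noise variables can be taken independent.
\end{theorem}

\noindent\textbf{Discussion of Theorem~\ref{thm:lower}.}
Together with Theorem~\ref{thm:cc}, this determines the minimax regret as $\sqrt{\min\{N,Kr\}\,T\log|\F|}$ up to logarithmic factors. In particular, the factor $\sqrt N$ cannot be avoided for general classes. The bounds of \citet{hwang} have no such factor, and they can be smaller than ours when $N$ is very large and $h$ is well described by an NTK of small effective dimension.

\section{Conclusion}
An agent that only supplies scores to an unknown monotone optimizer can attain the minimax regret with any function class, including networks of any width. It needs error bars that are calibrated on the offered arms and sharp on the played ones, and online regression is enough to produce them. Two computational limitations remain. \CC{} takes time polynomial in $|\F|$. \CR{} is efficient only relative to its regression oracles, and we do not claim that gradient descent on a narrow network provides such oracles. We also leave open whether the factor $K^{1/4}$ between the two algorithms can be removed by a black-box reduction.

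\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2012)]{agarwal} A.~Agarwal, M.~Dud\'ik, S.~Kale, J.~Langford, and R.~Schapire. Contextual bandit learning with predictable rewards. \emph{AISTATS}, 2012.
\bibitem[Auer et~al.(2002)]{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 2002.
\bibitem[Ban et~al.(2022)]{ban} Y.~Ban, Y.~Yan, A.~Banerjee, and J.~He. EE-Net: Exploitation-exploration neural networks in contextual bandits. \emph{ICLR}, 2022.
\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem[Chase and Mehalel(2024)]{chase} Z.~Chase and I.~Mehalel. Deterministic apple tasting. arXiv:2410.10404, 2024.
\bibitem[Cohen and Peng(2015)]{cohen} M.~B. Cohen and R.~Peng. $\ell_p$ row sampling by Lewis weights. \emph{STOC}, 2015.
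\bibitem[Deb et~al.(2024)]{deb} R.~Deb, Y.~Ban, S.~Zuo, J.~He, and A.~Banerjee. Contextual bandits with online neural regression. \emph{ICLR}, 2024.
\bibitem[Devroye and Lugosi(2001)]{devroye} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem[Dong et~al.(2021)]{dong} K.~Dong, J.~Yang, and T.~Ma. Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. \emph{NeurIPS}, 2021.
\bibitem[Foster and Rakhlin(2020)]{foster} D.~J. Foster and A.~Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.
\bibitem[Fu et~al.(2017)]{fu} J.~Fu, J.~Co-Reyes, and S.~Levine. EX2: Exploration with exemplar models for deep reinforcement learning. \emph{NeurIPS}, 2017.
\bibitem[Hwang et~al.(2023)]{hwang} T.~Hwang, K.~Chai, and M.~Oh. Combinatorial neural bandits. \emph{ICML}, 2023.
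\bibitem[Kveton et~al.(2015)]{kveton} B.~Kveton, Z.~Wen, A.~Ashkan, and C.~Szepesv\'ari. Tight regret bounds for stochastic combinatorial semi-bandits. \emph{AISTATS}, 2015.
\bibitem[Li et~al.(2022)]{li} G.~Li, P.~Kamath, D.~J. Foster, and N.~Srebro. Understanding the eluder dimension. \emph{NeurIPS}, 2022.
\bibitem[Neu et~al.(2024)]{neu} G.~Neu, M.~Papini, and L.~Schwartz. Optimistic information-directed sampling. \emph{COLT}, 2024.
\bibitem[Nychka(1988)]{nychka} D.~Nychka. Bayesian confidence intervals for smoothing splines. \emph{Journal of the American Statistical Association}, 1988.
\bibitem[O'Donoghue(2021)]{odonoghue} B.~O'Donoghue. Variational Bayesian reinforcement learning with regret bounds. \emph{NeurIPS}, 2021.
\bibitem[Pacchiano et~al.(2021)]{pacchiano} A.~Pacchiano, S.~Singh, E.~Chou, A.~Berg, and J.~Foerster. Neural pseudo-label optimism for the bank loan problem. \emph{NeurIPS}, 2021.
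\bibitem[Qin and Zhang(2026)]{qinzhang} H.~Qin and C.~Zhang. Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686, 2026.
\bibitem[Qin et~al.(2014)]{qin} L.~Qin, S.~Chen, and X.~Zhu. Contextual combinatorial bandit and its application on diversified online recommendation. \emph{SDM}, 2014.
\bibitem[Russo and Van~Roy(2013)]{russo13} D.~Russo and B.~Van~Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.
\bibitem[Russo and Van~Roy(2016)]{russo16} D.~Russo and B.~Van~Roy. An information-theoretic analysis of Thompson sampling. \emph{JMLR}, 2016.
\bibitem[Takemura et~al.(2021)]{takemura} K.~Takemura, S.~Ito, D.~Hatano, H.~Sumita, T.~Fukunaga, N.~Kakimura, and K.~Kawarabayashi. Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions. \emph{AAAI}, 2021.
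\bibitem[Wang and Chen(2017)]{wangchen} Q.~Wang and W.~Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. \emph{NeurIPS}, 2017.
\bibitem[Xu and Zeevi(2020)]{xu} Y.~Xu and A.~Zeevi. Upper counterfactual confidence bounds: A new optimism principle for contextual bandits. arXiv:2007.07876, 2020.
\bibitem[Zhang(2022)]{zhang} T.~Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. \emph{SIAM Journal on Mathematics of Data Science}, 2022.
\bibitem[Zhou et~al.(2020)]{zhou} D.~Zhou, L.~Li, and Q.~Gu. Neural contextual bandits with UCB-based exploration. \emph{ICML}, 2020.
\bibitem[Zinkevich(2003)]{zinkevich} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\appendix

\section{Regret Bound for \CC}\label{app:cc}

\subsection{Proof of Lemma~\ref{lem:reduce}}
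Let $\yb'=\max\{\yb,\ub_t\}$. Monotonicity followed by Lipschitz continuity gives
\begin{align*}
R_t(S,\yb)&\le R_t(S,\yb')\le R_t(S,\ub_t)+C_0\|(\yb-\ub_t)_+\|_{q,S},\\
R_t(S_t,\ub_t)&\le R_t(S_t,\yb')\le R_t(S_t,\yb)+C_0\|(\ub_t-\yb)_+\|_{q,S_t}.
\end{align*}
Multiply the first line by $\alpha\le1$ and link it to the second through the oracle's guarantee $\alpha R_t(S,\ub_t)\le R_t(S_t,\ub_t)$. It remains to bound the two positive parts. We have $y_i\le1$, and $x-c\le x^2/(4c)$ for all real $x$ and $c>0$. Hence
\[
(y_i-u_{t,i})_+=(y_i-\mu_{t,i}-\gamma b_{t,i})_+\le\frac{(y_i-\mu_{t,i})^2}{4\gamma b_{t,i}}.
\]
Also $(u_{t,i}-y_i)_+\le\gamma b_{t,i}+|y_i-\mu_{t,i}|$. The triangle inequality completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:joint}}
Set $\bar b_i=0$ in the coordinates where $a_i\equiv0$, and discard them. Let $n\le N$ coordinates remain. If $n=0$ there is nothing to prove.

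\emph{Case $D=N$.} On $(0,\infty)^n$ define
\[
\Psi(\bb)_i=\left(\E\,\frac{a_i^2}{\|\ab/\bb\|_2}\right)^{1/2}>0 .
\]
Here and below, integrands are zero on the event $\ab=0$. If $e^{-c}\bb\le\bb'\le e^c\bb$, then $e^{-c/2}\Psi(\bb)\le\Psi(\bb')\le e^{c/2}\Psi(\bb)$. So $\Psi$ is a $\frac12$-contraction in the complete metric $\|\log\bb-\log\bb'\|_\infty$, and it has a unique fixed point $\bar\bb$.

Put $\zb=\ab/\bar\bb$. Dividing the equation $\bar b_i^2=\E[a_i^2/\|\zb\|_2]$ by $\bar b_i^2$ and by $\bar b_i$ gives, respectively,
\[
1=\E\,\frac{z_i^2}{\|\zb\|_2}\qquad\text{and}\qquad\bar b_i=\E\left[a_i\,\frac{z_i}{\|\zb\|_2}\right].
\]
Summing the first identity over $i$ yields $\E\|\zb\|_{(K)}\le\E\|\zb\|_2=n\le N$. The second identity and convexity of the norm yield
\[
\|\bar\bb\|_{2,S}\le\E\left[\|\ab\|_{\infty,S}\,\frac{\|\zb\|_{2,S}}{\|\zb\|_2}\right]\le\E\|\ab\|_{\infty,S}.
\]

\emph{Case $D=Kr$.} Let $\Sigma$ be the covariance matrix of $\yb$, which has rank at most $r$, and take $\bar b_i=\Sigma_{ii}/\sqrt K$. For $|S|\le K$ we have $\|\bar\bb\|_{2,S}\le\max_{i\in S}\E a_i\le\E\|\ab\|_{\infty,S}$.

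The vector $\yb-\E\yb$ lies in the range of $\Sigma$. By the Cauchy--Schwarz inequality, $a_i\le\Sigma_{ii}Y$ for all $i$, where $Y=(\yb-\E\yb)^\top\Sigma^+(\yb-\E\yb)$ and $\Sigma^+$ is the pseudoinverse. Thus $a_i/\bar b_i\le\sqrt K\,Y$ and $\|\ab/\bar\bb\|_{(K)}\le KY$. Finally, $\E Y=\operatorname{rank}\Sigma\le r$. \qed

\subsection{Proof of Lemma~\ref{lem:duel}}
We first check that each $w_t$ is a positive probability vector. Since $j_t(f,g)=j_t(g,f)$, we have $\Delta_t(f,g)=-\Delta_t(g,f)$. The identity $\frac2{1+e^{-x}}+\frac2{1+e^x}=2$ then gives $\sum_fw_t(f)P_t(f)=1$. By definition $\sum_fw_t(f)Q_t(f)=1$, and both factors are positive. The claim follows by induction.

Fix $t$ and $g$. Let $j=j_t(f^*,g)$ and $\kappa_g=g_{t,j}-f^*_{t,j}$. Both are $\G_t$-measurable, and $|\kappa_g|=\|\gb_t-\fb^*_t\|_{\infty,S_t}\le1$. Expanding the squares and using $2|\kappa_g|\varepsilon\le\kappa_g^2/4+4\varepsilon^2$,
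\[
\Delta_t(f^*,g)=\kappa_g^2-2\kappa_g(h_{t,j}-f^*_{t,j})-2\kappa_g\xi_{t,j}\ge\tfrac34\kappa_g^2-4\varepsilon^2-2\kappa_g\xi_{t,j}.
\]
As $\eta=1/(8\rho^2)$, the noise assumption gives $\E[e^{2\eta\kappa_g\xi_{t,j}}\mid\G_t]\le e^{\eta\kappa_g^2/4}$. Therefore
\[
\E\big[e^{-\eta\Delta_t(f^*,g)}\mid\G_t\big]\le e^{4\eta\varepsilon^2}e^{-\eta\kappa_g^2/2}.
\]
Apply Jensen's inequality to $x\mapsto1/x$ in \eqref{eq:P}, and use $e^{-x}\le1-4x/5$ for $0\le x\le2/5$. This gives
\begin{align*}
\E\left[\frac1{P_t(f^*)}\,\Big|\,\G_t\right]
&\le\sum_gw_t(g)\,\frac{1+\E[e^{-\eta\Delta_t(f^*,g)}\mid\G_t]}2
\le e^{4\eta\varepsilon^2}\sum_gw_t(g)\,\frac{1+e^{-\eta\kappa_g^2/2}}2\\
&\le e^{4\eta\varepsilon^2}\left(1-\frac{\eta V_t}5\right)
\le\exp\left(\frac{\varepsilon^2}{\rho^2}-\frac{V_t}{40\rho^2}\right).
\end{align*}
Since $V_t$ is $\G_t$-measurable, the product $\prod_{t\le T}P_t(f^*)^{-1}\exp\big(V_t/(40\rho^2)-\varepsilon^2/\rho^2\big)$ has expectation at most one. By Markov's inequality it is at most $1/\delta$ with probability at least $1-\delta$. Taking logarithms proves the lemma. \qed

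\subsection{Proof of Theorem~\ref{thm:cc}}
We work on the event of Lemma~\ref{lem:duel}.

(a) Since $(P+Q)/2\ge\sqrt{PQ}$ and $w_{T+1}(f^*)\le1$,
\begin{equation}\label{eq:budget}
\sum_t\log P_t(f^*)+\sum_t\log Q_t(f^*)\le2\log|\F|.
\end{equation}
Because $\bb_t\ge\bar\bb_t$, Lemma~\ref{lem:joint} gives $\sum_gw_t(g)Z_t(g)\le D$. Because $b_{t,i}\ge\tau/\sqrt K$, we have $Z_t(f^*)\le K/\tau\le D/\tau$. Using $\log(1+x)\ge x/2$ on $[0,1]$,
\[
\log Q_t(f^*)\ge\log\left(1+\frac{\tau Z_t(f^*)}D\right)-\log(1+\tau)\ge\frac{\tau Z_t(f^*)}{2D}-\tau .
\]
Insert this bound and Lemma~\ref{lem:duel} into \eqref{eq:budget}. As $\tau T=\Lambda$, we obtain
\[
\frac1{40\rho^2}\sum_tV_t+\frac\tau{2D}\sum_tZ_t(f^*)\le2\Lambda .
\]
Both sums are nonnegative. Hence $\sum_tV_t\le80\rho^2\Lambda$ and $\sum_tZ_t(f^*)\le4DT$. The latter is the first claim.

Jensen's inequality gives $\|\eb_t\|_{\infty,S_t}^2\le V_t$, which proves the third claim. For the second, Lemma~\ref{lem:joint} gives
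\[
\|\bb_t\|_{2,S_t}\le\sum_gw_t(g)\|\gb_t-\mub_t\|_{\infty,S_t}^2+\tau\le2V_t+2\|\eb_t\|^2_{\infty,S_t}+\tau\le4V_t+\tau .
\]
The sum over $t$ is at most $320\rho^2\Lambda+\Lambda\le324\rho^2\Lambda$. No step has used how $S_t$ is chosen.

(b) Replacing $\hb_t$ by $\fb_t^*$ changes the reward of any super arm by at most $C_0\sqrt K\varepsilon$. Apply Lemma~\ref{lem:reduce} with $\yb=\fb_t^*$ and $S=S_t^*$, and sum over $t$. Using part (a), the bound $\|\eb_t\|_{2,S_t}\le\sqrt K\|\eb_t\|_{\infty,S_t}$ and the Cauchy--Schwarz inequality,
\[
\frac{\Reg(T)}{C_0}\le\frac{DT}\gamma+324\gamma\rho^2\Lambda+\sqrt{80KT\rho^2\Lambda}+2\sqrt K\,T\varepsilon .
\]
We have $K\le D$ and $T\varepsilon\le\rho\sqrt{T\Lambda}$. So the four terms are at most $18$, $18$, $9$ and $2$ times $\rho\sqrt{DT\Lambda}$. \qed

\subsection{Proof of Corollary~\ref{cor:net}}
Let $\bar m=\max\{m,d\}$. Each weight matrix has operator norm at most $\bar mB$. Changing all its entries by at most $\zeta$ changes it by at most $\bar m\zeta$ in that norm. The ReLU and the clipping are $1$-Lipschitz. Changing one layer at a time shows that two weight vectors in $[-B,B]^p$ at $\ell_\infty$-distance at most $\zeta$ give outputs within $L\sqrt m(\bar mB)^L\zeta$ of each other.

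Choose $\zeta$ so that this quantity equals $1/T$, and let $\F$ consist of the networks whose weights lie on a grid of spacing $\zeta$ in $[-B,B]$. Then Assumption~\ref{as:class} holds with $\varepsilon=\varepsilon_0+1/T$, and
\[
\log|\F|\le p\log(1+2B/\zeta)=\Oh\big(pL\log(2\bar mBT)\big).
\]
Apply Theorem~\ref{thm:cc} with $D=N$. \qed

\section{Regret Bound for \CR}\label{app:cr}

\subsection{Proof of Lemma~\ref{lem:loss}}
Let $\tilde s=3\hat g(\xb_{t,i},\mu_{t,i})-1$, so that $s=\tilde s_+$. Note that $a^2\le a$. For the label $1$, nine times the excess loss is
\[
(2-\tilde s)^2-(2-a)^2\ge-4\tilde s+4a-a^2\ge3a-4s.
\]
For the label $0$ and $s>0$ we have $\tilde s=s$, and nine times the excess loss is $(1+s)^2-(1+a)^2\ge2s-3a$. \qed

\subsection{Proof of Theorem~\ref{thm:cr}}
(a) Write $a_{t,i}=e_{t,i}^2$. Each oracle is fed at most one example per round. Its excess loss in round $t$ is therefore computed with the predictor that produced $\mub_t$ or $\bb_t$.

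Given $\G_t$, the index fed to $\mathbb A_1$ is independent of the noise, and the noise has mean zero. So feeding arm $i$ has conditional expected excess loss $a_{t,i}$. Since $|S_t|\le K$, Assumption~\ref{as:reg} gives
\begin{equation}\label{eq:mean}
\frac12\,\E\sum_ta_{t,I_t}+\frac1{2K}\,\E\sum_t\sum_{i\in S_t}a_{t,i}\le\Lambda .
\end{equation}
This proves the third claim.

Now consider $\mathbb A_2$. On heads, nine times its excess loss is at least $2s_{t,I_t}-3a_{t,I_t}$. For $s_{t,I_t}>0$ this is Lemma~\ref{lem:loss}. For $s_{t,I_t}=0$ it holds because no example is fed. On tails, arm $i$ is fed with probability $\tau/(Nb_{t,i})$. Lemma~\ref{lem:loss} and Assumption~\ref{as:reg} give
\[
\frac12\,\E\sum_t(2s_{t,I_t}-3a_{t,I_t})+\frac\tau{2N}\,\E\sum_t\sum_{i=1}^N\frac{3a_{t,i}-4s_{t,i}}{b_{t,i}}\le9\Lambda .
\]
Multiply by two and rearrange, using $s_{t,i}\le b_{t,i}$, $\tau T=\Lambda$ and \eqref{eq:mean}:
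\begin{equation}\label{eq:var}
2\,\E\sum_ts_{t,I_t}+\frac{3\Lambda}{NT}\,\E\sum_t\sum_{i=1}^N\frac{a_{t,i}}{b_{t,i}}\le18\Lambda+6\Lambda+4\Lambda=28\Lambda .
\end{equation}
Both terms on the left are nonnegative. The first claim follows because $28/3\le10$. The second follows because $\|\bb_t\|_{\infty,S_t}=s_{t,I_t}+\tau$.

(b) Apply Lemma~\ref{lem:reduce} with $\yb=\hb_t$ and $S=S^*_t$. Bound its three norms by
\[
\sum_{i=1}^N\frac{a_{t,i}}{b_{t,i}},\qquad K^{1/q}\|\bb_t\|_{\infty,S_t}\qquad\text{and}\qquad K^{1/q-1/2}\|\eb_t\|_{2,S_t},
\]
respectively. Part (a) and the Cauchy--Schwarz inequality give
\[
\frac{\E\Reg(T)}{C_0}\le\frac{5NT}{2\gamma}+15\gamma K^{1/q}\Lambda+K^{1/q}\sqrt{2T\Lambda}\le(5\sqrt6+\sqrt2)\sqrt{K^{1/q}NT\Lambda}.
\]
The last step uses the value of $\gamma$ and $K^{1/q}\le N$. Finally, $5\sqrt6+\sqrt2<14$. \qed

\subsection{Proof of Corollary~\ref{cor:oracles}}
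(a) For predictions and labels in $[0,1]$, the exponentially weighted average of $n$ experts with rate $1/2$ has square-loss regret at most $2\log n$ on every sequence \citep[Section~3.3]{cbl}. Apply it to $\F$ and to $\{g_f:f\in\F\}$. We have $|f^*-h|\le\varepsilon$ and $|g_{f^*}-g_h|\le\varepsilon$. So changing the comparator to $h$ or $g_h$ costs at most $2\varepsilon$ per example. For networks, use the grid of Corollary~\ref{cor:net}, for which $\varepsilon=1/T$.

(b) Write $h(\xb)=\langle\theta,\varphi(\xb)\rangle$ with $\|\theta\|\le B$ and $\|\varphi(\xb)\|\le1$. Put $\vartheta=(\theta,-1)$ and $\psi=(\varphi(\xb),c)$. Then
\[
g_h(\xb,c)=\big\langle\tfrac13(1,\vartheta\otimes\vartheta),\ (1,\psi\otimes\psi)\big\rangle .
\]
The two vectors have norms at most $B^2$ and $\sqrt5$. If $k$ is the original kernel, the new features have kernel $1+(k(\xb,\xb')+cc')^2$.

Extend the square loss from predictions in $[0,1]$ to the real line by its tangents at $0$ and $1$. The extension is convex and $2$-Lipschitz. Since labels lie in $[0,1]$, it dominates the loss of the clipped prediction. Online gradient descent has regret $\Oh(UG\sqrt T)$ for convex losses with gradients bounded by $G$ and comparators of norm at most $U$ \citep{zinkevich}. Its kernel form with clipped outputs therefore provides both oracles with $\Lambda=\Oh(B^2\sqrt T)$. \qed

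\section{Proofs of the Negative Results}

\subsection{Proof of Proposition~\ref{prop:valid}}
By Hoeffding's inequality, two independent uniform vectors in $\{\pm(d-1)^{-1/2}\}^{d-1}$ have inner product above $1/2$ with probability at most $e^{-(d-1)/8}$. A union bound gives unit vectors $\zb_1,\dots,\zb_T$ with pairwise inner products at most $1/2$.

Take $\xb_{t,1}=(\zb_t,1)/\sqrt2$ and $\xb_{t,2}=(\mathbf 0,1)$, with no noise. Let $R(\{1\},\vb)=v_1$ and $R(\{2\},\vb)=1/2$. The neuron $h^{(t)}$ with weights $\sqrt2\,(2\zb_t,-1)$ equals $1$ at $\xb_{t,1}$ and $0$ at all the other contexts. Hence $\ub_t$ has the same law under $h^{(t)}$ as under $h\equiv0$. Optimism under $h^{(t)}$ then implies $\PP(u_{t,1}\ge1)\ge\tilde p$ under $h\equiv0$. On that event the oracle returns arm $1$, which costs $1/2$. Summing over $t$ proves the claim. \qed

\subsection{Proof of Proposition~\ref{prop:plugin}}
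Let $\mathcal X=\{0,1\}$ and $h(x)=x$. Draw independent uniform $K$-subsets $A_t\subset[N]$, and give the context $1$ exactly to the arms in $A_t$. Let $\mathcal S_t=\{A_t,A_t^c\}$, with
\[
R_t(A_t,\vb)=\min_{i\in A_t}v_i,\qquad R_t(A_t^c,\vb)=\max\Big\{\tfrac12,\ \max_{i\notin A_t}v_i\Big\},
\]
and let the oracle break ties toward $A_t^c$. The learner predicts $0$ everywhere until it has seen a score of $1$, and predicts $h$ from then on. Its total squared error on played arms is at most $K$.

Until some $A_t$ has been played, the posted vector is independent of the current $A_t$. For a fixed $\ub$, at most one $K$-set $A$ satisfies $\min_{i\in A}u_i>\max_{i\notin A}u_i$. So the probability that any $A_t$ is ever played is at most $T/\binom{2K}K\le1/2$. Otherwise every round costs $1/2$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\emph{Construction.} We use $n\ge2$ disjoint groups $G_1,\dots,G_n\subset[N]$ of a common size $c^2$, and $K$-sets $S^1,\dots,S^n$ such that $S^j$ contains $G_j$ and meets no other group. There are two versions.
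\begin{itemize}
\item In general, take $n=\min\{r+1,\lfloor N/K\rfloor\}$, $c^2=K$ and $S^j=G_j$. The arms of a group share one standard Gaussian noise variable per round. All other noise variables are independent standard Gaussians.
\item For $r=N$ one may instead take $n=N-K+1$, $G_j=\{j\}$ and $S^j=\{j\}\cup\{n+1,\dots,N\}$. All noise variables are then independent.
\end{itemize}
In both versions $c^2n\ge D/2$ and $n-1\le r$. Let $R(S^j,\vb)=c^{-1}\sum_{i\in G_j}v_i$. Every other $K$-set has reward zero and is called \emph{wasteful}. This reward is monotone and $1$-Lipschitz in $\ell_2$.

Set $k=\lfloor\log M/\log N\rfloor\ge1$, $T_0=\lfloor T/k\rfloor$ and $\omega=\sqrt{n/(12T_0)}$. The assumption on $T$ gives $T_0\ge K^2N$, so $\omega\le1/(2K)$. Split the first $kT_0$ rounds into $k$ blocks of length $T_0$. In block $\ell$, arm $i$ has context $(\ell,i)$. For each $(j_1,\dots,j_k)\in[n]^k$, the class contains the function
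\[
f(\ell,i)=\tfrac12+\omega\,\mathbf 1\{i\in G_{j_\ell}\}.
\]
The remaining rounds use a context on which all functions equal $1/2$. Then $|\F|=n^k\le M$. Each round has at most $n$ distinct score vectors, so the rank condition holds.

\emph{One block.} Fix a block $\ell$ and all the indices other than $j_\ell$. Let $\E_j$ denote expectation when $j_\ell=j$, and $\E_0$ expectation when all scores in the block equal $1/2$. When $j_\ell=j$, a round in which $S^j$ is not played costs at least $c\omega$, and a wasteful round costs at least $c/2\ge cK\omega$.

Consider a modified algorithm that follows the given one until it has made $\lceil T_0/K\rceil$ wasteful plays in the block, and plays $S^1$ afterwards. For the modified algorithm, let $Y_j$ count the plays of $S^j$ in the block, and let $O_j$ count the rounds of the block in which the played set meets $G_j$. Then
\[
\sum_jY_j\le T_0,\qquad\sum_jO_j\le T_0+K\lceil T_0/K\rceil\le3T_0 .
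\]
When $j_\ell=j$, the \emph{original} algorithm has regret at least $c\omega(T_0-Y_j)$ in the block. Indeed, either the two algorithms agree throughout the block, or the wasteful plays alone have cost $c\omega T_0$.

We finish as in \citet{auer}. By the chain rule, the relative entropy between the modified algorithm's histories under $\E_0$ and $\E_j$, up to the end of the block, is $\omega^2\,\E_0O_j/2$. Pinsker's inequality gives $\E_jY_j\le\E_0Y_j+\frac12T_0\,\omega\sqrt{\E_0O_j}$. Averaging over $j$ and using concavity of the square root,
\[
\frac1n\sum_j\E_jY_j\le\frac{T_0}n+\frac{T_0\,\omega}2\sqrt{\frac{3T_0}n}\le\frac{3T_0}4 .
\]
So the expected regret in the block, averaged over $j_\ell$, is at least $c\omega T_0/4$.

\emph{Summing the blocks.} Draw $h$ uniformly from $\F$. Using $T_0\ge T/(2k)$, $k\ge\log M/(2\log N)$ and $c^2n\ge D/2$, the expected regret is at least
\[
\frac{kc}4\sqrt{\frac{nT_0}{12}}\ge\frac1{20}\sqrt{c^2nkT}\ge\frac1{40}\sqrt{\frac{DT\log M}{\log N}} .
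\]
Some $h\in\F$ attains at least this average. \qed

\section{Extension to Cascade and Triggered Feedback}\label{app:cascade}
Suppose each super arm is a list of exactly $K$ distinct arms, and only a random part of $S_t$ is observed. Let $\pi_{t,i}$ be the probability, given $\G_t$, that arm $i$ is observed. The agent does not know it. Assume that $\E[\xi_{t,i}\mathbf 1\{i\text{ is observed}\}\mid\G_t]=0$, and that the smoothness condition of \citet{wangchen} holds:
\begin{equation}\label{eq:tpm}
R_t(S_t,\vb)-R_t(S_t,\hb_t)\le C_0\sum_{i\in S_t}\pi_{t,i}\,|v_i-h_{t,i}|\qquad\text{for all }\vb\in[0,1]^N .
\end{equation}
The cascade model has independent clicks and reward $1-\prod_{i\in S}(1-v_i)$. It satisfies both conditions with $C_0=1$, the second by telescoping the product along the list.

Modify \CR{} as follows. Draw $I_t$ uniformly from $S_t$. Feed $\mathbb A_1$ the example of arm $I_t$ if it was observed, and nothing otherwise. Feed the label $0$ to $\mathbb A_2$ only if, in addition to the original conditions, $I_t$ was observed.

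\begin{proposition}
Under these conditions and Assumptions~\ref{as:mono}--\ref{as:reg} with $q=1$, the modified algorithm with $\gamma=\sqrt{NT/(6K\Lambda)}$ has $\E\Reg(T)\le14\,C_0\sqrt{KNT\Lambda}$.
\end{proposition}

\begin{proof}
Arm $i\in S_t$ is both drawn and observed with probability $\pi_{t,i}/K$. So \eqref{eq:mean} becomes $\E\sum_t\sum_{i\in S_t}\pi_{t,i}a_{t,i}\le K\Lambda$, and \eqref{eq:var} becomes
\[
\frac2K\,\E\sum_t\sum_{i\in S_t}\pi_{t,i}s_{t,i}+\frac{3\Lambda}{NT}\,\E\sum_t\sum_{i=1}^N\frac{a_{t,i}}{b_{t,i}}\le18\Lambda+3\Lambda+4\Lambda .
\]
Hence the first bound of Theorem~\ref{thm:cr}(a) still holds, and $\E\sum_t\sum_{i\in S_t}\pi_{t,i}b_{t,i}\le15K\Lambda$. The Cauchy--Schwarz inequality gives $\E\sum_t\sum_{i\in S_t}\pi_{t,i}|e_{t,i}|\le K\sqrt{T\Lambda}$.

In the proof of Lemma~\ref{lem:reduce}, replace the second displayed line by \eqref{eq:tpm} with $\vb=\ub_t$, and use $|u_{t,i}-h_{t,i}|\le\gamma b_{t,i}+|e_{t,i}|$. Then
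\[
\frac{\E\Reg(T)}{C_0}\le\frac{5NT}{2\gamma}+15\gamma K\Lambda+K\sqrt{T\Lambda}\le14\sqrt{KNT\Lambda}.\qedhere
\]
\end{proof}

\section{Additional Related Work}
The closest precursors of \CC{} select a single action for a known objective. Feel-good Thompson sampling \citep{zhang} introduced the device of tilting a posterior to obtain a worst-case guarantee. The regularized algorithm of \citet{neu} maximizes estimated reward plus a multiple of an information gain under such a posterior. It thus already gives an index rule with regret $\Oh(\sqrt{NT\log|\F|})$ in ordinary contextual bandits. For apple tasting, \citet{chase} raise the weight of an expert each time its advice to taste is overruled, which is a binary ancestor of \eqref{eq:Q}. \citet{xu} obtain optimism for general classes with i.i.d.\ contexts by replaying past decisions on the current context, which here would take many oracle calls per round. A bonus proportional to the variance appears in the Bayesian work of \citet{odonoghue}. The new element in Theorems~\ref{thm:cc}(a) and~\ref{thm:cr}(a) is that the guarantee concerns the error bars themselves and holds for every selection rule. This is why one score vector serves all monotone Lipschitz rewards.

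Coverage on average over a set of design points is a classical notion for smoothing splines \citep{nychka}. There the points are fixed and all are labeled. Auxiliary networks and synthetic labels have been used for exploration in several forms, including discriminators \citep{fu}, a second network trained on residuals and analyzed in the wide regime \citep{ban}, and optimistic pseudo-labels \citep{pacchiano}. \CR{} follows the same intuition. Its guarantee comes from the specific comparator $g_h$ and the acceptance probability $\tau/b_{t,i}$, and it requires nothing of the two learners beyond their square-loss regret.

\end{document}
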